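# Leximin Approximation: From All Iterations to a Single One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leximin-optimal solution makes the smallest of several objectives as large as possible, breaks ties by the second-smallest, and so on. The Ordered Outcomes algorithm finds one by solving a sequence of single-objective programs. How much is lost when these programs are solved only approximately? Hartman, Hassidim, Aumann and Segal-Halevi (2023) proved that an $(\alpha,\epsilon)$-approximate solver yields an $\left(\frac{\alpha^2}{1-\alpha+\alpha^2},\frac{\epsilon}{1-\alpha+\alpha^2}\right)$-leximin-approximation, for any number of objectives. Their proof follows the error through the iterations and bounds it by a geometric series.

We give a short, self-contained proof of the same theorem. It selects one extremal iteration and applies the solver's guarantee there, once. An example with two feasible solutions shows that the factors are tight for this algorithm.

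## 1 Introduction

When a decision affects several people, one way to be fair is to give priority to whoever is worst off. The *leximin* criterion applies this principle repeatedly: decisions are ranked by their smallest utility, then by their second-smallest, and so on. The Ordered Outcomes algorithm of Ogryczak and Śliwiński [6] optimizes this criterion with one call to a single-objective solver per objective.

Hartman, Hassidim, Aumann and Segal-Halevi [4] defined approximate leximin optimality with both multiplicative and additive errors. Their main theorem says that the algorithm tolerates an approximate solver, with a loss that is bounded independently of the number of objectives. This paper gives a simpler proof of that theorem.

**The Challenge.** The programs solved by the algorithm constrain *sums* of the smallest objective values. When the solver falls short, the final output may satisfy the resulting constraint with slack. This slack counts toward the objective of the next iteration, and so enlarges the error allowed there.

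The proof in [4, Appendix B.3] handles this in two stages. First, it applies the solver's guarantee to the output in every iteration, and bounds the slack through three lemmas: a one-step inequality, an induction producing a geometrically weighted sum, and an estimate of that sum. Second, it applies the guarantee to a competing solution and derives a contradiction, treating the first coordinate separately from the others.

**Contributions.** We replace both stages by one inequality. Let $s_t$ be the slack of the output in the $t$-th constraint, and let $d_t$ be the advantage of a competitor in the $t$-th smallest value. We consider the iteration that maximizes
$$s_t+\alpha d_t .$$
In that iteration, the solver's guarantee bounds the maximum by $1-\alpha$ times itself plus an explicit term. Rearranging this inequality gives the theorem, with no induction or series.

The only other ingredient is the standard description of the programs' feasible sets, which we prove in a few lines. The theorem is obtained at full strength: for both programs considered in [4], both types of error, and an arbitrary feasible region.

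**Organization.** Sections 2 and 3 fix notation and recall the approximation notion. Section 4 describes the algorithm and proves the theorem, and Section 5 concludes. Appendix A verifies the tightness example, which the main proof does not use.

### 1.1 Related Work

The relevant literature concerns exact leximin algorithms, notions of leximin approximation, and the behavior of the Ordered Outcomes algorithm under inexact solvers.

The exact algorithm is due to Ogryczak and Śliwiński [6]. It relies on a linear description of sums of ordered values, which appears in Ogryczak and Tamir [7]. Lemma 1 below is this known description.

Additive notions of approximation were studied by Diana et al. [2] for fair learning and by Henzinger et al. [5] for cohort selection. The definition in [4] extends one of the notions in [5]. Abernethy, Schapire and Syed [1] instead compare the output coordinatewise with an exact optimum, and show that under this measure arbitrarily small solver errors can have a large effect.

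Hartman, Aumann, Hassidim and Segal-Halevi [3, Lemma 4.2] later gave a short analysis of the same loop with what they call a shallow solver. Both the assumption on the solver and the notion of approximation differ from those in [4], so theirs is a different theorem.

Closest to this paper is the original proof in [4], the only earlier proof of the theorem that we know of. We take from it the slack quantities and the observation that a competitor inherits feasibility from the output. Bounding a quantity by examining where it is largest is a familiar device. What we add is its use on the combination $s_t+\alpha d_t$, which controls the slack and the competitor together.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Throughout, $\alpha\in(0,1]$ and $\epsilon\ge 0$.

**Single-objective optimization.** An *$(\alpha,\epsilon)$-approximation procedure* for a maximization program returns a feasible solution of value at least $\alpha\cdot\mathrm{OPT}-\epsilon$. In particular, the returned value is at least $\alpha r-\epsilon$ whenever some feasible solution has value $r$.

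**Multi-objective optimization.** An instance consists of a nonempty feasible region $S$ and objective functions $f_1,\dots,f_n\colon S\to\mathbb{R}_{\ge0}$.

**Ordered outcomes notation.** For $x\in S$, we list the numbers $f_1(x),\dots,f_n(x)$ in nondecreasing order as
$$V_1(x)\le V_2(x)\le\dots\le V_n(x).$$

## 3 Approximate Leximin Optimality

The following definitions are those of [4].

**The approximate leximin order.** We call $y$ *$(\alpha,\epsilon)$-leximin-preferred* over $x$ if, for some $k\in[n]$,
$$V_i(y)\ge V_i(x)\ \text{ for all } i<k,\qquad\text{and}\qquad V_k(y)>\tfrac1\alpha\bigl(V_k(x)+\epsilon\bigr).$$

**Leximin approximation.** A solution $x\in S$ is an *$(\alpha,\epsilon)$-leximin-approximation* if no $y\in S$ is preferred over it in this sense. Equivalently, for every $y\in S$ and $k\in[n]$,
$$V_i(y)\ge V_i(x)\ \text{ for all } i<k\quad\Longrightarrow\quad \alpha V_k(y)\le V_k(x)+\epsilon. \tag{1}$$
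For $(\alpha,\epsilon)=(1,0)$, this is exact leximin optimality.

## 4 Approximation Algorithm

### 4.1 Preliminary: the algorithm and its programs

> **Algorithm 1** (Ordered Outcomes [6])
>
> 1. For $t=1,\dots,n$, let $(x_t,z_t)\leftarrow\mathsf{OP}(z_1,\dots,z_{t-1})$.
> 2. Return $x_n$.

Here $\mathsf{OP}$ is a solver for one of two programs, for which we keep the labels of [4]. In both, $z_1,\dots,z_{t-1}$ are the numbers returned earlier, while $x$ and $z_t$ are variables. The first program constrains every set of at most $t$ objectives:
$$
\begin{aligned}
\max\quad & z_t\\
\text{s.t.}\quad & x\in S,\\
& \sum_{j\in F} f_j(x)\ \ge\ \sum_{i=1}^{|F|} z_i && \forall F\subseteq[n],\ |F|\le t .
\end{aligned}
\tag{P2}
$$
The second avoids the exponentially many constraints by using auxiliary variables $u_\ell$ and $m_{\ell,j}$, whose values the algorithm discards:
$$
\begin{aligned}
\max\quad & z_t\\
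\text{s.t.}\quad & x\in S,\\
& \ell u_\ell-\sum_{j=1}^n m_{\ell,j}\ \ge\ \sum_{i=1}^{\ell} z_i && \forall \ell\in[t],\\
& m_{\ell,j}\ge u_\ell-f_j(x),\quad m_{\ell,j}\ge0 && \forall \ell\in[t],\ j\in[n].
\end{aligned}
\tag{P3}
$$

### 4.2 Using an approximate solver

Both programs express the same conditions on the sorted values.

**Lemma 1** (see [4, 6, 7]). *For $x\in S$, $t\in[n]$ and $z_1,\dots,z_t\in\mathbb R$, the following are equivalent:*

- *(a) $(x,z_t)$ is feasible for (P2);*
- *(b) $\sum_{i=1}^{\ell}V_i(x)\ge\sum_{i=1}^{\ell}z_i$ for all $\ell\in[t]$;*
- *(c) $(x,z_t)$ extends to a feasible solution of (P3).*

*Proof.* (a)⇒(b). Let $F$ index the $\ell$ smallest values.

(b)⇒(c). Set $u_\ell=V_\ell(x)$ and $m_{\ell,j}=\max\{0,u_\ell-f_j(x)\}$. Then $\sum_j m_{\ell,j}=\sum_{i\le\ell}(u_\ell-V_i(x))$, so $\ell u_\ell-\sum_j m_{\ell,j}=\sum_{i\le\ell}V_i(x)$.

(c)⇒(a). If $|F|=\ell\in[t]$, then
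$$\sum_{j\in F}f_j(x)\ \ge\ \sum_{j\in F}(u_\ell-m_{\ell,j})\ \ge\ \ell u_\ell-\sum_{j=1}^n m_{\ell,j}\ \ge\ \sum_{i=1}^{\ell}z_i. \qquad\blacksquare$$

An example with two objectives in [4, Theorem 8] shows that the output need not be an $(\alpha,\epsilon)$-leximin-approximation. The next proposition, proved in Appendix A, gives an example for every $n$.

**Proposition 2.** *For every $n\ge1$ and $v\ge\epsilon/\alpha$, there are an instance and an $(\alpha,\epsilon)$-approximation procedure for which Algorithm 1 returns a solution with values $(v,\dots,v)$, although another solution has values $(v,\dots,v,v+d)$, where*
$$\alpha^2 d=\bigl(1-(1-\alpha)^n\bigr)\bigl((1-\alpha)v+\epsilon\bigr).$$

As $n$ grows, $\alpha^2d$ tends to $(1-\alpha)v+\epsilon$. The main theorem says that this limit is never exceeded.

**Theorem 3** ([4, Theorem 9]). *Let $\alpha\in(0,1]$ and $\epsilon\ge0$. If $\mathsf{OP}$ is an $(\alpha,\epsilon)$-approximation procedure for (P2) or for (P3), then the output of Algorithm 1 is an*
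$$\left(\frac{\alpha^2}{1-\alpha+\alpha^2},\ \frac{\epsilon}{1-\alpha+\alpha^2}\right)\text{-leximin-approximation.}$$

*Proof.* Let $z_1,\dots,z_n$ be the numbers returned by the solver, let $v_i=V_i(x_n)$, and define the slacks
$$s_t=\sum_{i=1}^{t}(v_i-z_i),\qquad s_0=0 .$$
Since $(x_n,z_n)$ is feasible in iteration $n$, Lemma 1 gives $s_t\ge0$ for all $t$.

Take $y\in S$ and $k\in[n]$, write $d_i=V_i(y)-v_i$, and suppose that $d_i\ge0$ for all $i<k$. By (1), we must show that $\alpha^2V_k(y)\le(1-\alpha+\alpha^2)v_k+\epsilon$, that is,
$$\alpha^2d_k\ \le\ (1-\alpha)v_k+\epsilon. \tag{2}$$
The right-hand side is nonnegative, so we may assume that $d_k\ge0$ as well.

Choose $t\in[k]$ maximizing $s_t+\alpha d_t$, and call the maximum $M$. All the terms involved are nonnegative, so $s_0,\dots,s_k\le M$ and $\alpha d_k\le M$.

The pair $(y,\ s_{t-1}+v_t+d_t)$ is feasible in iteration $t$. Indeed, it satisfies condition (b) of Lemma 1, since
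$$\sum_{i\le\ell}V_i(y)\ \ge\ \sum_{i\le\ell}v_i\ \ge\ \sum_{i\le\ell}z_i\qquad\text{for }\ell<t,$$
and
$$\sum_{i\le t}V_i(y)\ \ge\ \sum_{i<t}v_i+(v_t+d_t)\ =\ \sum_{i<t}z_i+(s_{t-1}+v_t+d_t).$$
The solver's guarantee in iteration $t$ therefore gives
$$\alpha(s_{t-1}+v_t+d_t)-\epsilon\ \le\ z_t\ =\ s_{t-1}+v_t-s_t .$$
Rearranging, and using $s_{t-1}\le M$ and $v_t\le v_k$, we get
$$M=s_t+\alpha d_t\ \le\ (1-\alpha)(s_{t-1}+v_t)+\epsilon\ \le\ (1-\alpha)(M+v_k)+\epsilon .$$
Thus $\alpha M\le(1-\alpha)v_k+\epsilon$. Since $\alpha d_k\le M$, this proves (2). $\blacksquare$

### 4.3 Using a randomized solver

Theorem 3 concerns an individual run, so the randomized guarantee of [4] follows as well.

**Corollary 4.** *Suppose that every call to $\mathsf{OP}$ returns a feasible solution which, conditioned on the earlier calls, is $(\alpha,\epsilon)$-approximately optimal with probability at least $p$. Then the conclusion of Theorem 3 holds with probability at least $p^n$.*

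*Proof.* All $n$ calls succeed with probability at least $p^n$, and the proof of Theorem 3 applies to every run in which they do. $\blacksquare$

## 5 Conclusion and Future Work

The approximation guarantee of the Ordered Outcomes algorithm follows from the solver's guarantee in one suitably chosen iteration. The proof also shows where $\alpha^2$ comes from. One factor of $\alpha$ discounts the competitor's advantage, and the other appears when the inequality for $M$ is solved.

Proposition 2 shows that no other analysis of Algorithm 1 can give better factors for all $n$. It places no restriction on other algorithms. In particular, we do not address the question in [4] of whether the factors $(\alpha,\epsilon)$ themselves can be attained in polynomial time.

## A Tightness of the Factors

*Proof of Proposition 2.* Let $S=\{x,y\}\subseteq\mathbb R^n$, where $x=(v,\dots,v)$ and $y=(v,\dots,v,v+d)$, and let the objectives be the coordinates. Put
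$$\sigma_t=\frac{1-(1-\alpha)^t}{\alpha}\bigl((1-\alpha)v+\epsilon\bigr)\ \ge 0 .$$
Then $\sigma_0=0$, $\sigma_n=\alpha d$, and
$$\sigma_t=(1-\alpha)(\sigma_{t-1}+v)+\epsilon. \tag{3}$$

Let the solver return $x$ in every iteration, with $z_t=\sigma_{t-1}+v-\sigma_t$ for $t<n$ and $z_n=\sigma_{n-1}+v$. On inputs that do not occur in this run, let it be exact. The sum $\sum_{i\le t}(v-z_i)$ equals $\sigma_t$ for $t<n$ and $0$ for $t=n$. By Lemma 1, these answers are feasible for (P2) and extend to feasible solutions of (P3).

The optimal value is $\sigma_{t-1}+v$ in iteration $t<n$, and $\sigma_{n-1}+v+d$ in iteration $n$. By (3) and $\sigma_n=\alpha d$, each $z_t$ equals $\alpha$ times the optimal value minus $\epsilon$. It is also nonnegative, because $v\ge\epsilon/\alpha$. So the solver is an $(\alpha,\epsilon)$-approximation procedure, and the algorithm returns $x$. $\blacksquare$

Now suppose that Algorithm 1 guarantees an $(\alpha',\epsilon')$-leximin-approximation for every $n$ and every $(\alpha,\epsilon)$-approximation procedure. Applying (1) with $k=n$ to these instances and letting $n\to\infty$ gives
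$$\alpha'\cdot\frac{(1-\alpha+\alpha^2)v+\epsilon}{\alpha^2}\ \le\ v+\epsilon'\qquad\text{for all } v\ge\epsilon/\alpha .$$
Letting $v\to\infty$ shows that $\alpha'\le\frac{\alpha^2}{1-\alpha+\alpha^2}$. If equality holds, the same inequality forces $\epsilon'\ge\frac{\epsilon}{1-\alpha+\alpha^2}$.
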